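# Sequential Randomization Is Not Free for Functional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete time, every distribution of the observed data is compatible with no unmeasured confounding. We show that this fails in continuous time. We construct Gaussian laws of a treatment path and a covariate path that are singular to the observed law of every model satisfying consistency and a weak local form of sequential randomization. This form asks only that counterfactuals have time-averaged conditional covariance $o(\sqrt\eta)$ with the direction of the treatment change over a window of length $\eta$. The counterfactuals are unrestricted, apart from a measurability or continuity condition.

For Gaussian laws with mild regularity, we find the exact threshold in terms of the canonical correlations $1>\rho_1\ge\rho_2\ge\cdots$ between the two paths. If $\sum_n\rho_n/n<\infty$, a sequentially randomized linear model exists. The discrete-time g-formula then converges to its counterfactual distribution, for Cameron–Martin regimes and for stochastic regimes dominated by the treatment law. Conversely, for every nonincreasing sequence with $\sum_n r_n/n=\infty$, some pair of standard Brownian motions has $\rho_n\le r_n$ and no sequentially randomized explanation.

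**Keywords:** Causal Inference; Continuous Time; Unmeasured Confounding; G-formula; Canonical Correlation.

## 1. Introduction

Causal analyses of longitudinal studies rest on two assumptions about counterfactuals: consistency and sequential randomization (Robins, 1986). In discrete time, no data can contradict them. Gill and Robins (2001) proved that every observed distribution extends to counterfactuals satisfying both, so that the assumptions come "for free". This is why the observed-data model is treated as nonparametric, and why confounding is thought to be invisible without outside information.

Ying (2024a) distinguishes regular, irregular and functional longitudinal data. The theorem of Gill and Robins covers the regular type. For the irregular type, Ryalen et al. (2026) construct consistent and exchangeable counterfactuals for marked point processes. For the functional type, Ying (2024a) proposes an identification framework for arbitrary càdlàg paths and asserts that it leaves the observed data unrestricted. Ying (2022, 2024b) states results in this direction under further conditions on the observed law. Other continuous-time formulations presuppose a counting-process or semimartingale treatment (Lok, 2008; Sun and Crawford, 2022). Ying (2024a) also asks whether discretely sampled paths recover the causal effect, a question that Sun and Crawford (2023) study for a linear diffusion.

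We show that sequential randomization restricts the law of functional data, and we locate the point at which the restriction begins for Gaussian data. The assumption needs a rate in continuous time, because without one it holds automatically. Section 2.1 gives a weak version, used for our negative results, and a strong version, used for our positive result.

- **Theorem 1** exhibits laws that are singular to the observed law of every consistent, weakly randomized model with measurable or continuous counterfactuals. These laws cannot even be approximated in total variation by such models.
- **Theorem 2** treats regular Gaussian laws with $\sum_n\rho_n/n<\infty$. It constructs a strongly randomized model and proves convergence of the ordinary g-formula computed from finitely many measurements. It needs neither a likelihood ratio nor a semimartingale structure.
- **Theorem 3** shows that no weaker bound on the canonical correlations suffices, even when both paths are standard Brownian motions. The same threshold governs the existence of a linear outcome equation with exogenous errors.

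The closest precedent we know is the finding of Cator (2004) that coarsening at random can restrict the observed law in certain infinite sample spaces. Feedback representations of stationary time series are classical (Anderson and Gevers, 1982). The sum $\sum_n\rho_n/n$ is the norm of Macaev (1961), and the existence part of our Lemma 2 is the factorization theorem of Gohberg and Krein (1970). Larson (1985) showed that such factorizations can fail for general compact perturbations.

Our counterexamples do factorize. Their obstruction is that the direction of the treatment innovation keeps turning as the time scale shrinks. The kernel in Example 1 is familiar from operator fractional Brownian motion (Didier and Pipiras, 2011) and appears as a triangular factor in Sakhnovich (2007).

## 2. Compatibility of Functional Data with Sequential Randomization

Consider a study on $[0,\tau]$.

- The treatment $A(t)$ and covariate $L(t)$ are real-valued and càdlàg. We write $X=(A,L)$, and the outcome is $Y=L(\tau)$.
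- Bars denote histories, $\mathscr F_t=\sigma\{\bar X(t)\}$, and $Y_{\bar a}$ is the counterfactual outcome under the treatment path $\bar a$. A regime is a probability measure $\mathbb G$ on treatment paths.
- We identify $\mathbb R^2$ with $\mathbb C$, so $X=A+iL$ and $x\cdot y=\operatorname{Re}(x^*y)$.
- Given $t$ and $\eta$, we write $\Delta X=X(t+\eta)-X(t)$, and similarly for other processes. We put $u_{t,\eta}=\eta^{-1/2}1_{(t,t+\eta]}$.
- Integrals $\int\cdots\,dt$ of quantities depending on $\eta$ run over $[0,\tau-\eta]$, as upper integrals if necessary. Rates refer to $\eta\to0$.

**Example 1 (A rotating common cause)** *Let $B_1,B_2$ be independent Brownian motions, let $\theta\ne0$, and set*

$$
\begin{aligned}
A(t)&=\int_0^t\cos\{\theta\log(t-s)\}\,dB_1(s)-\int_0^t\sin\{\theta\log(t-s)\}\,dB_2(s),\\
L(t)&=\int_0^t\sin\{\theta\log(t-s)\}\,dB_1(s)+\int_0^t\cos\{\theta\log(t-s)\}\,dB_2(s).
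\end{aligned}
$$

*Here a common cause drives both processes. On any finite grid, the data also have a sequentially randomized explanation. We will see that the full paths have none.*

### 2.1. Randomization assumptions

**Assumption 1 (Consistency)** *$Y=Y_{\bar A}$ almost surely, and one of the following holds.*

*(a) $Y_{\bar a}=y(\bar a,W)$ for a Borel function $y$ and a random element $W$ of a Polish space. The **test variables** are then $\xi=\phi(W)$, for Borel $\phi$ with values in $[0,1]$.*

*(b) The map $\bar a\mapsto Y_{\bar a}$ is almost surely continuous on $C[0,\tau]$. The test variables are then $\xi=\nu(Y_{\bar a})$, for fixed $\bar a$ and continuous $\nu$ with values in $[0,1]$.*

Randomization will be imposed on the test variables. Case (a) concerns all counterfactuals jointly, and case (b) concerns one regime at a time. Some such condition is needed: when $\bar A$ has no atoms, $Y_{\bar a}=Y1(\bar A=\bar a)$ is consistent and vanishes almost surely for each $\bar a$.

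For a test variable $\xi$, put

$$
M(t)=\mathbb E(\xi\mid\mathscr F_t),\qquad d(t,\eta)=\mathbb E\{\xi\mid\mathscr F_t,\bar A(t+\eta)\}-M(t).
$$

Whatever the confounding, Jensen's inequality and orthogonality of martingale increments give

$$
\|d(t,\eta)\|_2\le\|\Delta M\|_2,\qquad \int\|\Delta M\|_2\,dt\le\{\tau\eta\operatorname{Var}(\xi)\}^{1/2}.\tag{1}
$$

As printed, Assumption 4 of Ying (2024a) asks for a bound on $\|d(t,\eta)\|_1$ whose integral tends to zero. By (1), the no-effect model $Y_{\bar a}=Y$ meets this requirement for any data and any bounded $\nu$. The proof of the g-formula in that paper uses more: the errors summed over a partition must vanish with the mesh. Averaging over shifted partitions turns this into the rate $o(\eta)$. We ask only for some improvement on the automatic rate.

**Assumption 2 (Randomization)** *Every test variable satisfies $\int\|d(t,\eta)\|_1\,dt=o(\sqrt\eta)$.*

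This condition can fail merely because a stretch of the treatment path reveals the concurrent covariate, as when $A(t)=\int_0^tL(s)\,ds$. Our negative results therefore use only one bit of the next treatment decision.

**Assumption 3 (Weak randomization)** *There is a progressively measurable functional $v(t)$ of the observed path, with $|v(t)|=1$, such that every test variable satisfies*

$$
\int\big\|\operatorname{Cov}\{\xi,D(t,\eta)\mid\mathscr F_t\}\big\|_1\,dt=o(\sqrt\eta),\qquad D(t,\eta)=1\{v(t)\cdot\Delta X>0\}.
$$

For $v=(1,0)$, the indicator $D$ records whether the dose increases. Other directions allow the decision to be the sign of $\Delta A-\beta(t)\Delta L$, so that treatment may react instantaneously to the covariate. For our positive result we use a stronger condition.

**Assumption 4 (Strong randomization)** *There is a function $\delta(\eta)\to0$ such that $\|d(t,\eta)\|_2\le\delta(\eta)\|\Delta M\|_2$ for all $t$, $\eta$ and all test variables.*

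Assumption 4 implies Assumption 2 by (1). Assumption 2 implies Assumption 3 with $v=(1,0)$, because the covariance then equals $\mathbb E\{d(t,\eta)D(t,\eta)\mid\mathscr F_t\}$.

### 2.2. Laws with no randomized explanation

Let $B=B_1+iB_2$ be a planar Brownian motion. Let $T$ be a bounded invertible operator on $L^2([0,\tau];\mathbb C)$ that maps each subspace $L^2([0,t];\mathbb C)$ onto itself. Define

$$
X(t)=\int_0^t(T1_{[0,t]})(s)\,dB(s),\qquad c(t,\eta)=\int_0^\tau u_{t,\eta}(s)\,(Tu_{t,\eta})(s)\,ds.\tag{2}
$$

**Definition 1 (Rotating law)** *The law of $X$ in (2) is rotating if, along two sequences $\eta\to0$, the function $c(t,\eta)$ converges uniformly in $t$ to constants $c_1$ and $c_2$ that are linearly independent over $\mathbb R$.*

Example 1 is rotating, with $c(t,\eta)=\eta^{i\theta}/(1+i\theta)$; see Appendix A.1.

**Theorem 1 (Randomization restricts the observed law)** *Let $Q$ be the law of $X$ in any model satisfying Assumptions 1 and 3. Then $Q$ is singular to every rotating law.*

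The model may be nonlinear and non-Gaussian, may have jumps, and need not satisfy positivity. The theorem excludes the rotating laws and every law with a nonzero component absolutely continuous with respect to one of them.

The moment condition behind g-estimation fails as well.

**Proposition 1 (Failure of the moment condition)** *Suppose that $X$ has a rotating law and that Assumption 1 holds. For every direction process $v$ as in Assumption 3, some test variable violates*

$$
\int\big\|\operatorname{Cov}\{\xi,v(t)\cdot\Delta X\mid\mathscr F_t\}\big\|_1\,dt=o(\eta).\tag{3}
$$

To interpret (3), suppose that $A(t)-\int_0^tb(s)\,ds$ is a martingale after $\xi$ is added to the filtration, with $b$ integrable and adapted to the observed history. This is the form of no unmeasured confounding in Lok (2008) and Sun and Crawford (2022). Continuity of translation in $L^1$ then gives (3) with $v=(1,0)$.

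### 2.3. The threshold for Gaussian laws

Let $X$ be centered Gaussian with continuous paths and $X(0)=0$. Write $H_t^A$ for the closed linear span of $\{A(s):s\le t\}$ in $L^2$, put $H^A=H^A_\tau$, and define $H_t^L$ and $H^L$ likewise. Let $C:H^A\to H^L$ be the orthogonal projection.

We call the law *regular* if:

- each of $A$ and $L$ has nonsingular distributions at finitely many distinct positive times;
- the families $H_t^A$ and $H_t^L$ are right-continuous in $t$;
- $C$ is compact and $\|C\|<1$.

The singular values $\rho_1\ge\rho_2\ge\cdots$ of $C$ are the canonical correlations. An operator $\Gamma:H^L\to H^A$ is *non-anticipating* if $\Gamma H_t^L\subset H_t^A$ for all $t$, and similarly in the other direction. The random variable $\Gamma L(t)$ is then a linear functional of past treatment.

**Definition 2 (Linear structural model)** *A linear structural model consists of a bounded non-anticipating operator $\Gamma$ and a random element $U$ independent of the error process $V(t)=L(t)-\Gamma L(t)$, such that each $\bar X(t)$ is almost surely a function of $U$ and $\bar V(t)$.*

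This definition involves no rate. The treatment policy may be nonlinear and may react instantaneously.

Given $\Gamma$, choose finite linear combinations of values of $A$ on $[0,t]$ that approximate $\Gamma L(t)$ within $2^{-n}$ in $L^2$. Let $\gamma_t(\bar a)$ be their limit when evaluated at $\bar a$, or zero if there is no limit. The associated counterfactuals are

$$
L_{\bar a}(t)=\gamma_t(\bar a)+V(t),\qquad Y_{\bar a}=L_{\bar a}(\tau).\tag{4}
$$

A *Cameron–Martin path* has the form $a(t)=\mathbb E\{\alpha A(t)\}$ with $\alpha\in H^A$. For Brownian treatment, these are the absolutely continuous paths from zero with square-integrable derivative.

**Theorem 2 (Existence and convergence of the g-formula)** *Let $X$ have a regular Gaussian law with $\sum_n\rho_n/n<\infty$.*

*(a) There is a unique pair of compact non-anticipating operators $\Gamma:H^L\to H^A$ and $\Lambda:H^A\to H^L$ for which $V(t)=L(t)-\Gamma L(t)$ and $U(t)=A(t)-\Lambda A(t)$ are independent processes. They form a linear structural model.*

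*(b) The counterfactuals (4) satisfy Assumptions 1(a) and 4.*

*(c) Let $\mathbb G$ be a point mass at a Cameron–Martin path, or be absolutely continuous with respect to the law of $\bar A$. On a grid $0<t_1<\cdots<t_k=\tau$, apply the discrete-time g-formula to $A(t_1),L(t_1),\dots,A(t_k),L(t_k)$. As the mesh tends to zero, the resulting outcome distribution converges in total variation to $\int\operatorname{Law}(Y_{\bar a})\,\mathbb G(d\bar a)$.*

The joint law is equivalent to the product of its marginals only when $\sum_n\rho_n^2<\infty$. Theorem 2 extends far beyond that range, and its condition cannot be relaxed.

**Theorem 3 (Sharpness)** *Let $1>r_1\ge r_2\ge\cdots>0$ and $\sum_nr_n/n=\infty$. There is a regular Gaussian law, with $\rho_n\le r_n$ for all $n$, under which $A$ and $L$ are standard Brownian motions and which*

*(a) is singular to the observed law of every model satisfying Assumptions 1 and 3;*

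*(b) has no linear structural model.*

Thus, among regular Gaussian laws, the bound $\rho_n\le r_n$ guarantees a consistent randomized explanation **if and only if $\sum_nr_n/n<\infty$**. The answer is the same under Assumption 2, Assumption 3, Assumption 4 and Definition 2. For $r_n=\epsilon\{\log(n+2)\}^{-p}$, the guarantee holds exactly when $p>1$, however small $\epsilon\in(0,1)$ is.

## 3. Discussion

For functional longitudinal data, sequential randomization has consequences for the observed law. Arbitrarily weak dependence between two Brownian motions can rule it out. A nonparametric theory for arbitrary càdlàg paths must therefore treat the existence of randomized counterfactuals as a hypothesis. Theorem 2 verifies that hypothesis for Gaussian laws under the weakest possible bound on their canonical correlations.

The restriction concerns the population law and does not yield a uniformly valid finite-sample test. Every finitely supported law satisfies Assumptions 1 and 2 with $Y_{\bar a}=Y$, because its filtration changes only finitely often. A sample from a rotating law is close in total variation to a sample from the empirical law of a much larger one. Useful tests will therefore need a restricted null hypothesis.

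Some questions remain open. Theorem 3 does not say that every law beyond the threshold is incompatible, and we have no criterion for individual laws there. Theorem 2 is limited to Gaussian laws, and its uniqueness statement is limited to compact linear mechanisms. Finally, we do not exclude structural equations that violate Assumption 3 and have a nonlinear or unbounded outcome mechanism.

## Appendix A. Proofs

### A.1. Preliminaries on rotating laws

For the process (2) and real functions $f,g$,

$$
\operatorname{Var}\Big(\int f\,dA+\int g\,dL\Big)=\|T(f-ig)\|^2\asymp\|f\|^2+\|g\|^2.\tag{5}
$$

Hence $X$ has a continuous version, and $Y$ given $\bar A$ is a nondegenerate Gaussian variable. Since $T$ maps $L^2([0,t];\mathbb C)$ onto itself, $X$ and $B$ generate the same completed filtration.

For a bounded analytic function $\psi$ on the right half-plane, let $T_\psi$ be the compression to $[0,\tau]$ of the Fourier multiplier $\psi(-i\omega)$, where $\hat f(\omega)=\int e^{-i\omega s}f(s)\,ds$. By the Paley–Wiener theorem, this multiplier preserves functions supported in $(-\infty,t]$. Thus $\psi\mapsto T_\psi$ is a contractive algebra homomorphism, and $T_\psi$ is admissible in (2) whenever $1/\psi$ is also bounded.

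For $s<t$ we have $T_\psi1_{[0,t]}(s)=k(t-s)$, where $k$ has Laplace transform $\psi(z)/z$. In Example 1, $k(s)=s^{i\theta}$, so $\psi$ is a nonzero multiple of $z^{-i\theta}$. Both $\psi$ and $1/\psi$ are bounded, and $c(t,\eta)=\eta^{-1}\int_0^\eta k=\eta^{i\theta}/(1+i\theta)$.

For any progressive process $g\in L^2(dt\,dP)$, the Itô isometry and continuity of translation in $L^2$ give

$$
\int\Big\|\int_t^{t+\eta}g_s\cdot dB(s)-g_t\cdot\Delta B\Big\|_2dt=o(\sqrt\eta).\tag{6}
$$

**Lemma 1** *Let $P$ be rotating and let $g\in L^2(dt\,dP)$ be progressive. If*

$$
\int\big\|E_P\{(g_t\cdot\Delta B)D(t,\eta)\mid\mathscr F_t\}\big\|_1dt=o(\sqrt\eta),
$$

*then $g=0$ almost everywhere. The same holds with $\eta^{-1/2}v(t)\cdot\Delta X$ in place of $D(t,\eta)$.*

**Proof.** Put $f=T1_{(t,t+\eta]}$. Given $\mathscr F_t$, the variable $v(t)\cdot\Delta X$ is Gaussian with mean $m=v(t)\cdot\int_0^tf\,dB$ and variance $\sigma^2=\int_t^{t+\eta}|f|^2$. We have

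$$
\eta|c(t,\eta)|^2\le\sigma^2\le\eta\|T\|^2,\qquad E_Pm^2\le2\eta\|T\|^2.
$$

Its conditional covariance with $g_t\cdot\Delta B$ is $\eta\operatorname{Re}\{g_tv(t)^*c(t,\eta)\}$. Writing $\varphi$ for the standard normal density, Gaussian regression gives

$$
E_P\{(g_t\cdot\Delta B)D(t,\eta)\mid\mathscr F_t\}=\frac\eta\sigma\,\varphi\Big(\frac m\sigma\Big)\operatorname{Re}\{g_tv(t)^*c(t,\eta)\}.
$$

Along each sequence in Definition 1, $m/\sigma$ is eventually bounded in $L^2$, uniformly in $t$. Also $\eta/\sigma\ge\sqrt\eta/\|T\|$. Either hypothesis therefore forces $\operatorname{Re}\{g_tv(t)^*c(t,\eta)\}\to0$ in $dt\,dP$-measure along both sequences. So $\operatorname{Re}(gv^*c_1)=\operatorname{Re}(gv^*c_2)=0$, which implies $g=0$. ∎

### A.2. Proof of Theorem 1

Fix a rotating law $P$ on path space. We write $E_P$ for its expectation and $\mathbb E$ for expectation in the counterfactual model.

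**Step 1: densities.** For a test variable $\xi$, or for $\xi=1$, let $Z_t^\xi$ be the density of the $P$-absolutely continuous part of the measure $F\mapsto\mathbb E\{\xi1_F(X)\}$ on $\mathscr F_t$. Put $Z=Z^1$. We must show that $Z_\tau=0$ almost surely under $P$.

Let $\mathcal N_t\in\mathscr F_t$ be any $P$-null set carrying the singular part of $Q$ on $\mathscr F_t$. For bounded $\mathscr F_t$-measurable $f$,

$$
E_P(Z_t^\xi f)=\mathbb E\{\xi f(X);\,X\notin\mathcal N_t\}.\tag{7}
$$

It follows that $Z^\xi$ is a $P$-supermartingale and $0\le Z^\xi\le Z$. The ratio $q_t=Z_t^\xi/Z_t$, with $0/0=0$, is a version of $\mathbb E(\xi\mid\mathscr F_t)$ off $\mathcal N_t$.

Replace these supermartingales by their right limits for $t<\tau$. This changes them at only countably many times, which do not affect the integrals below. The completed filtration is Brownian, so the Doob–Meyer decomposition and martingale representation give

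$$
Z_t^\xi=Z_0^\xi+\int_0^th_s^\xi\cdot dB(s)-\kappa_t^\xi.
$$

Here $\kappa^\xi$ is increasing from zero, $E_P\kappa_\tau^\xi\le1$, and $Z_0^\xi$ is a constant at most $\mathbb E\xi$. Put $h=h^1$.

**Step 2: $h^\xi=qh$.** Let $S$ be the first time that $\int_0^t(|h|^2+|h^\xi|^2)\,ds$ reaches $n$, with $S=\infty$ if it never does. We claim that

$$
\int E_P\big(|\Delta Z^\xi-h_t^\xi\cdot\Delta B|;\,t<S\big)\,dt=o(\sqrt\eta),\tag{8}
$$

and likewise for $Z$. On $\{t<S\}$, split the increment into three parts.

- The change after $S$ has expected absolute value at most $2E_P(Z_S^\xi;\,t<S\le t+\eta)$, by optional sampling. Its integral is at most $2\eta$.
- The increasing part contributes at most $\eta E_P\kappa_\tau^\xi\le\eta$.
- The stopped stochastic integral is handled by (6), applied to $h^\xi1_{[0,S)}$.

This proves (8).

Now take an $\mathscr F_t$-measurable $f$ with $|f|\le1$, and write $D=D(t,\eta)$. By (7),

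$$
E_P\{fD(Z_{t+\eta}^\xi-q_tZ_{t+\eta})\}=\mathbb E\{fD(\xi-q_t);\,X\notin\mathcal N_t\cup\mathcal N_{t+\eta}\}.
$$

Removing $\mathcal N_{t+\eta}$ changes the right side by at most $Q(\mathcal N_{t+\eta}\setminus\mathcal N_t)=E_P(Z_t-Z_{t+\eta})$. Since $Z_t^\xi=q_tZ_t$, taking the supremum over $f$ gives

$$
E_P\big|E_P\{D(\Delta Z^\xi-q_t\Delta Z)\mid\mathscr F_t\}\big|
\le\mathbb E\big|\operatorname{Cov}(\xi,D\mid\mathscr F_t)\big|+E_P(Z_t-Z_{t+\eta}).
$$

The last term integrates to at most $\eta$. Assumption 3 and (8) show that Lemma 1 applies to $g=(h^\xi-qh)1_{[0,S)}$. Letting $n\to\infty$ gives $h^\xi=qh$ almost everywhere.

**Step 3: a bound common to all test variables.** Put

$$
S_n=\inf\{t:Z_t\le1/n\},\qquad\beta^n=(h/Z)1_{[0,S_n)},
$$

$$
\mathcal E_t^n=\exp\Big(\int_0^t\beta^n\cdot dB-\frac12\int_0^t|\beta^n|^2ds\Big).
$$

Before $S_n$, Step 2 gives $dZ^\xi=Z^\xi\beta^n\cdot dB-d\kappa^\xi$. Itô's formula then gives $d(Z^\xi/\mathcal E^n)=-d\kappa^\xi/\mathcal E^n$, so this ratio is nonincreasing.

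A nonnegative supermartingale with positive terminal value has a positive infimum. Thus, on $\{Z_\tau>0\}$, we have $S_n=\infty$ for some $n$. Let $\mathcal E=\mathcal E^n_\tau$ for the least such $n$. This finite random variable does not depend on $\xi$, and

$$
Z_\tau\,\mathbb E(\xi\mid X)\le\mathcal E\,\mathbb E\xi\qquad P\text{-almost surely on }\{Z_\tau>0\}.\tag{9}
$$

**Step 4: consistency.** Let $\mu_{\bar a}$ be the law of $Y_{\bar a}$. We show that

$$
Z_\tau\le\mathcal E\,\mu_{\bar A}(\{Y\})\qquad P\text{-almost surely on }\{Z_\tau>0\}.\tag{10}
$$

Under Assumption 1(a), apply (9) to indicators from a countable generating algebra. Almost surely, we obtain the inequality of measures $Z_\tau\operatorname{Law}(W\mid X)\le\mathcal E\operatorname{Law}(W)$. The set $\{w:y(\bar A,w)=Y\}$ has conditional probability one. Evaluating both measures on it gives (10).

Under Assumption 1(b), fix a dense sequence in $C[0,\tau]$, and let $\bar a_n$ be its first member within $1/n$ of $\bar A$. This choice is a countably valued function of $X$, so (9) gives

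$$
Z_\tau\,\mathbb E\{\nu(Y_{\bar a_n})\mid X\}\le\mathcal E\int\nu\,d\mu_{\bar a_n}.
$$

By continuity and dominated convergence, $Z_\tau\nu(Y)\le\mathcal E\int\nu\,d\mu_{\bar A}$. This holds simultaneously for all trapezoidal functions $\nu$ with rational nodes. Shrinking them to $1_{\{Y\}}$ gives (10).

Each $\mu_{\bar a}$ has at most countably many atoms, while $Y$ given $\bar A$ has a density under $P$. Hence $\mu_{\bar A}(\{Y\})=0$ almost surely under $P$, and (10) gives $Z_\tau=0$. ∎

### A.3. Proof of Proposition 1

Suppose that every test variable satisfies (3). Write $\mathbb E(\xi\mid X)=\mathbb E\xi+\int_0^\tau g\cdot dB$. In the conditional covariance, $\xi$ can be replaced by $\int_t^{t+\eta}g\cdot dB$.

Since $\|\Delta X\|_2=O(\sqrt\eta)$ uniformly in $t$, (6) allows a further replacement by $g_t\cdot\Delta B$, with integrated error $o(\eta)$. Lemma 1 gives $g=0$. Thus (9) holds with $Z_\tau=\mathcal E=1$, and Step 4 above gives a contradiction. ∎

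### A.4. Proof of Theorem 2

Let $\mathcal H$ be a real separable Hilbert space. Let $(\Pi_t)$ be a strongly continuous increasing family of orthogonal projections with $\Pi_0=0$ and $\Pi_\tau=I$. Let $\mathcal V$ be the closed algebra of compact operators that preserve the range of every $\Pi_t$.

Finite-rank approximation shows that every compact operator $N$ satisfies

$$
\sup_t\|N(\Pi_{t+\eta}-\Pi_t)\|\to0.\tag{11}
$$

Each $N\in\mathcal V$ is therefore block triangular with arbitrarily small diagonal blocks. Its spectral radius is zero, and the Neumann series gives $(I+N)^{-1}\in I+\mathcal V$.

In terms of the singular values $s_n(N)$, define the Ky Fan and Macaev norms

$$
\|N\|_{(n)}=\sum_{j\le n}s_j(N),\qquad\|N\|_\omega=\sum_n\frac{s_n(N)}n=\sum_n\frac{\|N\|_{(n)}}{n(n+1)}.
$$

We use Macaev's inequality (Macaev, 1961; Gohberg and Krein, 1970, Chapter III). There is an absolute constant $c_0$ such that, for any finite family of mutually orthogonal projections $E_i$,

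$$
\Big\|\sum_{i<j}E_iNE_j\Big\|\le c_0\|N\|_\omega.\tag{12}
$$

For each grid $\pi$, suppose we have a finite orthonormal system $(e_i)$ with nondecreasing time labels in $(0,\tau]$. Let $\Pi_t^\pi$ project onto the vectors with label at most $t$. Assume that $\Pi_t^\pi\to\Pi_t$ strongly for each $t$ as the mesh tends to zero. In $L^2$ spaces, normalized indicators of grid intervals provide such systems.

**Lemma 2** *Let $K$ be self-adjoint, with $I+K$ positive and invertible and $\|K\|_\omega<\infty$. There is $S\in I+\mathcal V$ with $S^*(I+K)S=I$ and the following property. Let $S^\pi$ send $(e_i)$ to its Gram–Schmidt orthonormalization for the inner product $\langle(I+K)\cdot,\cdot\rangle$, and let it be the identity on the orthogonal complement of $(e_i)$. Then $\|S^\pi-S\|\to0$.*

**Proof.** Let $E_i$ project onto $e_i$, and define

$$
\mathcal T_\pi N=\sum_{i<j}E_iNE_j+\frac12\sum_iE_iNE_i.
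$$

We first show that $\mathcal T_\pi N$ converges in norm to some $\mathcal TN\in\mathcal V$ whenever $\|N\|_\omega<\infty$. Finite-rank operators are dense for $\|\cdot\|_\omega$. By (12), it therefore suffices to take $N=\langle\cdot,g\rangle f$.

Fix a coarse grid, and let $F_l$ and $F_l^\pi$ be the increments of $\Pi$ and $\Pi^\pi$ over its intervals. The difference $\mathcal T_\pi N-\sum_{l<l'}F_l^\pi NF_{l'}^\pi$ involves only entries of the diagonal blocks. Its Hilbert–Schmidt norm is at most $\|g\|\max_l\|F_l^\pi f\|$. Hence

$$
\limsup_\pi\Big\|\mathcal T_\pi N-\sum_{l<l'}F_lNF_{l'}\Big\|\le\|g\|\max_l\|F_lf\|.
$$

The sums belong to $\mathcal V$, and the right side vanishes as the coarse grid is refined. This proves the convergence. For self-adjoint $N$, we have $\mathcal T_\pi N+(\mathcal T_\pi N)^*=\Pi_\tau^\pi N\Pi_\tau^\pi$, and so $\mathcal TN+(\mathcal TN)^*=N$.

Now solve, in $I+\mathcal V$, the differential equation

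$$
\dot S_x=-S_xN_x,\qquad N_x=\mathcal T(S_x^*KS_x),\qquad S_0=I.
$$

By (12), its right side is locally Lipschitz in the operator norm. The operator $G_x=S_x^*(I+xK)S_x-I$ satisfies $\dot G=-N^*G-GN$ and $G_0=0$, so it vanishes. Consequently $\|S_x\|^2\le\|(I+xK)^{-1}\|$, and the solution exists on $[0,1]$. Put $S=S_1$.

Replace $\mathcal T$ by $\mathcal T_\pi$ and solve among bounded operators. The solution $S_x^\pi$ is triangular with positive diagonal on the span of $(e_i)$, and is the identity on the complement. The same calculation gives

$$
(S_x^\pi)^*(I+x\Pi_\tau^\pi K\Pi_\tau^\pi)S_x^\pi=I.
$$

Thus these solutions are uniformly bounded and $S_1^\pi=S^\pi$. Gronwall's inequality bounds $\|S^\pi-S\|$ by a constant times

$$
\int_0^1\|(\mathcal T_\pi-\mathcal T)(S_x^*KS_x)\|\,dx,
$$

which tends to zero by dominated convergence. ∎

**Part (a).** Take the external orthogonal sum $\mathcal H=H^A\oplus H^L$, with $\Pi_t$ projecting onto $H_t^A\oplus H_t^L$. Regularity and mean-square continuity make $\Pi_t$ strongly continuous. For $J(x,y)=x+y$,

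$$
J^*J=I+K,\qquad K=\begin{pmatrix}0&C^*\\C&0\end{pmatrix}.
$$

The singular values of $K$ are $\rho_1,\rho_1,\rho_2,\rho_2,\dots$, so Lemma 2 applies. The map $JS$ is an isometry taking the range of $\Pi_t$ onto the closed linear span of $\bar X(t)$.

Write $S$ in blocks, so that $S(0,y)=(S_{AL}y,S_{LL}y)$. By the argument following (11), $S_{LL}$ is invertible and maps each $H_t^L$ onto itself. The same holds for $S_{AA}$ and $H_t^A$. Put

$$
\Gamma=-S_{AL}S_{LL}^{-1},\qquad\Lambda=-S_{LA}S_{AA}^{-1}.
$$

Both operators are compact and non-anticipating, and

$$
V(t)=JS\big(0,S_{LL}^{-1}L(t)\big),\qquad U(t)=JS\big(S_{AA}^{-1}A(t),0\big).
$$

So $U$ and $V$ are independent, and $\bar U(t),\bar V(t)$ together generate $\mathscr F_t$ up to null sets.

For uniqueness, take another pair and put $S'(x,y)=(x-\Gamma'y,\,y-\Lambda'x)$. Then $G=S^{-1}S'$ belongs to $I+\mathcal V$. Independence says that $G^*G=S'^*(I+K)S'$ commutes with the projection $E$ onto $H^L$. Hence $GEG^{-1}-E$ is self-adjoint. It belongs to $\mathcal V$, so it has spectral radius zero and vanishes.

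Thus $S$ and $S'$ map $H^L$ onto the same subspace. This subspace is the graph of both $-\Gamma$ and $-\Gamma'$, so $\Gamma=\Gamma'$. Likewise $\Lambda=\Lambda'$.

**Part (b).** Let $W$ list the values of $V$ at the rational times and at $\tau$. Assumption 1(a) holds by construction. Put $F=\Pi_{t+\eta}-\Pi_t$ and $e(\eta)=\sup_t\|(S^{-1}-I)F\|$. By (11), $e(\eta)\to0$.

Identify Gaussian variables with vectors of $\mathcal H$ through $JS$. Then $\mathscr F_t\vee\sigma\{\bar A(t+\eta)\}$ is generated by $\mathscr F_t$ and the subspace $\mathcal D=FS^{-1}FH^A$. For $\xi=\phi(W)$, we have $M(t+\eta)=\mathbb E\{\xi\mid\bar V(t+\eta)\}$, which is measurable with respect to $\mathscr F_t$ and the subspace $FH^L$. These two subspaces are jointly independent of $\mathscr F_t$.

Each element of $\mathcal D$ has the form $x+z$, with $x\in FH^A$ and $\|z\|\le e(\eta)\|x\|$. For small $\eta$, the correlation between any elements of $\mathcal D$ and $FH^L$ is therefore at most $\delta(\eta)=e(\eta)/\{1-e(\eta)\}$.

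For Gaussian subspaces, the maximal correlation of square-integrable functions equals the maximal linear correlation (Kolmogorov and Rozanov, 1960). Applying this conditionally on $\mathscr F_t$ gives $\|d(t,\eta)\|_2\le\delta(\eta)\|\Delta M\|_2$. For larger $\eta$, take $\delta(\eta)=1$.

**Part (c).** Orthonormalize $(A(t_1),0),(0,L(t_1)),\dots$ in $\mathcal H$ to obtain $(e_i)$. Mean-square continuity gives $\Pi_t^\pi\to\Pi_t$ strongly. The variable $JS^\pi e_{2j}$ is the standardized residual from regressing $L(t_j)$ on all earlier measurements. Solving these regression equations for $Y$ gives

$$
Y=-S_{AL}^\pi y_\pi+JS^\pi(0,y_\pi),\qquad y_\pi=(S_{LL}^\pi)^{-1}Y.
$$

The first term is a linear combination $m_\pi(\bar A)$ of the sampled treatments. The second is a linear combination of the residuals.

The g-formula keeps the regression equations, draws independent standard normal residuals, and substitutes $\bar a$ for $\bar A$. Its outcome distribution is therefore

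$$
\int N\big(m_\pi(\bar a),\|y_\pi\|^2\big)\,\mathbb G(d\bar a).
$$

By Lemma 2, $m_\pi(\bar A)\to\Gamma Y$ in $L^2$, and $\|y_\pi\|^2\to\|S_{LL}^{-1}Y\|^2=\operatorname{Var}\{V(\tau)\}>0$. For a Cameron–Martin path,

$$
m_\pi(\bar a)=\mathbb E\{\alpha\,m_\pi(\bar A)\}\to\mathbb E(\alpha\,\Gamma Y)=\gamma_\tau(\bar a).
$$

For an absolutely continuous regime, $m_\pi\to\gamma_\tau$ in $\mathbb G$-probability. In both cases the normal mixtures converge in total variation to $\int\operatorname{Law}(Y_{\bar a})\,\mathbb G(d\bar a)$. ∎

### A.5. Proof of Theorem 3

**Step 1: a slowly rotating operator.** Put $b_m=\min(r_{16^m},1/m)/32$. This sequence is nonincreasing and square summable. Grouping terms shows that $\sum_mr_{16^m}=\infty$, and Cauchy condensation then gives $\sum_mb_m=\infty$. Define

$$
\Phi(z)=\sum_{m\ge1}b_m\frac z{z+2^m},\qquad\psi=e^{i\Phi}.
$$

For $\operatorname{Re}z\ge0$ and $\lambda>0$,

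$$
\Big|\operatorname{Im}\frac z{z+\lambda}\Big|\le\min\Big(\frac{|z|}\lambda,\frac\lambda{|z|}\Big).\tag{13}
$$

The right side sums to at most 4 over dyadic $\lambda$. Hence $|\operatorname{Im}\Phi|\le4b_1\le1/8$, so $\psi$ and $1/\psi$ are bounded.

For fixed real $\omega\ne0$, the $m$th term of $\Phi(i\omega x)-\Phi(x)$ is bounded by a constant times $b_m\min(x/2^m,2^m/x)$. Since $b_m\to0$, this difference tends to zero as $x\to\infty$. Plancherel's theorem and dominated convergence give

$$
\sup_t\big\|T_\psi u_{t,\eta}-e^{i\Phi(1/\eta)}u_{t,\eta}\big\|\to0.\tag{14}
$$

On the positive axis, $\Phi$ is real, continuous and increases to infinity. Thus $e^{i\Phi(1/\eta)}$ takes every value on the unit circle at arbitrarily small $\eta$.

**Step 2: singular values.** Write $T_\psi^*T_\psi-I=K=K_1+iK_2$, where $K_1$ is real symmetric and $K_2$ is real antisymmetric. Put $p(n)=\lfloor\log_{16}n\rfloor$ and $\delta_n=\tau n^{-3/4}(1+\log n)$. We claim that

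$$
\|K\|\le\frac13,\qquad\frac{\|K\|_{(n)}}n\le\frac43\{8b_{p(n)+1}+\delta_n\},\qquad\|K_1\|_\omega<\infty.\tag{15}
$$

It suffices to prove these bounds uniformly for the partial sums of $\Phi$. The corresponding operators $T_\psi$ converge strongly, so the operators $K$ converge weakly, and all the norms in (15) are weakly lower semicontinuous.

For a partial sum, put $G=T_\Phi$, $R=i(G-G^*)$ and $T_x=e^{ixG}$. For $|x|\le1$, we have $\|T_x\|^2\le e^{1/4}<4/3$. The operator $G$ is real, so $T_{-x}^*T_{-x}$ is the complex conjugate of $T_x^*T_x$. Differentiating $T_x^*T_x$ once and twice gives

$$
K=\int_0^1T_x^*RT_x\,dx,\qquad
K_1=\frac12\int_{-1}^1(1-|x|)\,T_x^*\big(R^2+[G^*,G]\big)T_x\,dx.\tag{16}
$$

Explicitly,

$$
G=\sum_mb_m(I-F_{2^m}),\qquad F_\lambda f(s)=\lambda\int_s^\tau e^{-\lambda(s'-s)}f(s')\,ds'.
$$

By (13), the terms with $m>p$ contribute at most $8b_{p+1}$ to the operator norm of $R$. In particular, $\|R\|\le1/4$.

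For the other terms, use $F_\lambda=\lambda\mathcal I(I-F_\lambda)$, where $\mathcal If(s)=\int_s^\tau f$. We have $\|I-F_\lambda\|\le1$ and $s_n(\mathcal I)=2\tau/\{(2n-1)\pi\}\le\tau/n$. Hence the terms with $m\le p$ contribute at most $4b_12^p\tau(1+\log n)$ to $\|R\|_{(n)}$. Taking $p=p(n)$ gives

$$
s_n(R)\le\|R\|_{(n)}/n\le8b_{p(n)+1}+\delta_n.
$$

With (16), this proves the first two bounds in (15). Since $\sum b_m^2<\infty$, it also bounds $\|R^2\|_\omega$ uniformly.

Direct integration shows that the commutator $[F_\lambda^*,F_\mu]$ has kernel

$$
\frac{\lambda\mu}{\lambda+\mu}\Big\{e^{-\mu(\tau-s)-\lambda(\tau-s')}-e^{-\lambda s-\mu s'}\Big\}.
$$

Its trace norm is at most $\sqrt{\lambda\mu}/(\lambda+\mu)$. The trace norm of $[G^*,G]$ is therefore at most

$$
\sum_{m,m'}b_mb_{m'}2^{-|m-m'|/2}\le6\sum_mb_m^2.
$$

The second identity in (16) now gives the last bound in (15).

**Step 3: Brownian marginals.** Apply Lemma 2 to $K_1$ on real $L^2[0,\tau]$, with $\Pi_t$ being multiplication by $1_{[0,t]}$. We obtain $S\in I+\mathcal V$ with $S^*(I+K_1)S=I$ and $\|S\|^2\le3/2$.

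Extend $S$ complex-linearly, and let $P$ be the law (2) for $T=T_\psi S$. By (11), the limit (14) also holds for $T$, so $P$ is rotating. By (5), $A$ and $L$ are standard Brownian motions with cross-covariance operator $C=-S^*K_2S$.

The bounds on $K$ in (15) also hold for $K_2$, and $8b_{p(n)+1}\le r_n/4$. Therefore $C$ is compact, with

$$
\|C\|\le\tfrac12,\qquad s_n(C)\le\tfrac12r_n+2\delta_n.
$$

**Step 4: proof of (a).** Keep the singular vectors of $C$ and replace its singular values by $\min\{s_n(C),r_n\}$. Call the resulting operator $C'$. Let $P'$ be the Gaussian law of two standard Brownian motions with cross-covariance operator $C'$. It is regular and has $\rho_n\le r_n$.

Since $\sum_n\delta_n^2<\infty$, the operator $C-C'$ is Hilbert–Schmidt. Let $\Sigma$ and $\Sigma'$ represent the variance of $\int f\,dA+\int g\,dL$ under $P$ and $P'$, as quadratic forms in $f-ig$. Both operators lie between $I/2$ and $3I/2$, and their difference is Hilbert–Schmidt.

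By the Feldman–Hájek theorem (Bogachev, 1998, Chapter 6), these properties make $P$ and $P'$ equivalent. Theorem 1 now gives (a) for $P'$.

**Step 5: proof of (b).** Regard $L^2([0,\tau];\mathbb C)$ as a real Hilbert space. The operator $(T^*)^{-1}\Sigma'T^{-1}$ is a positive invertible Hilbert–Schmidt perturbation of $I$. Lemma 2 therefore gives $S'\in I+\mathcal V$ such that $T'=(S')^{-1}T$ satisfies $T'^*T'=\Sigma'$.

Under $P'$, the map

$$
\int f\,dA+\int g\,dL\;\longmapsto\;T'(f-ig)
$$

is thus an isometry. It turns conditional expectation given $\mathscr F_t$ into multiplication by $1_{[0,t]}$. Since $T'-T_\psi$ is compact, (14) also holds for $T'$.

Suppose that $P'$ has a linear structural model. The closed span of $V$ is $H^V=\{y-\Gamma y:y\in H^L\}$. For $x\in H^A$ and $y\in H^L$, the bound $\|C'\|\le1/2$ gives

$$
\|x-(y-\Gamma y)\|^2\ge\tfrac12\big(\|x+\Gamma y\|^2+\|y\|^2\big)\ge\frac{\|x\|^2}{2(1+\|\Gamma\|^2)}.\tag{17}
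$$

Up to null sets, $\sigma\{\bar V(t)\}\subset\mathscr F_t\subset\sigma\{U,\bar V(t)\}$. Independence of $U$ and $V$ therefore gives, for every $z\in H^V$,

$$
\mathbb E(z\mid\mathscr F_t)=\mathbb E\{z\mid\bar V(t)\}\in H^V.
$$

So the image $\mathcal W$ of $H^V$ under the isometry is invariant under multiplication by indicators of intervals.

Choose a nonzero $w\in\mathcal W$ and an $L^2$ Lebesgue point $t<\tau$ with $w(t)\ne0$. Rescale $w$ so that $|w(t)|=1$. Then $wu_{t,\eta}\in\mathcal W$ and $\|wu_{t,\eta}-w(t)u_{t,\eta}\|\to0$.

Let $\eta\to0$ through values with $e^{i\Phi(1/\eta)}=w(t)$. By (14), the distance from $T'u_{t,\eta}$ to $\mathcal W$ tends to zero. Equivalently, the unit vectors $\eta^{-1/2}\Delta A\in H^A$ approach $H^V$. This contradicts (17). ∎
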